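# TRUST REGIONS OTHER THAN ELLIPSOIDS NEED LARGER EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adachi, Iwata, Nakatsukasa and Takeda showed that the trust-region subproblem in $\mathbb R^n$ reduces to a generalized eigenvalue problem of order $2n$ for every ellipsoidal norm. We determine how far the shape of the trust region can be generalized. We consider exact formulations, in which one matrix pencil, depending rationally on the Hessian and the gradient, has the optimal multiplier as an eigenvalue for almost all data with a boundary solution. For $n\ge2$, every convex body other than an ellipsoid needs order at least $4n-2$, and every non-ellipsoidal norm needs order at least $6n-4$. Both bounds are attained in every dimension. Moreover, the order is at least $n(r+1)/6$, where $r$ is the least dimension of an axis about which the region is an affine body of revolution. This is sharp up to a constant factor for every $r$. Thus formulations of order $\mathcal O(n)$ exist only for bodies of revolution with an axis of bounded dimension.

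**Key words.** Trust-region subproblem, generalized eigenvalue problem, algebraic degree, shadow boundary, characterization of ellipsoids

**AMS subject classifications.** 90C20, 65K05, 52A20, 14P10

## 1. Introduction.

We study the trust-region subproblem (TRS) with a general convex trust region,

$$\underset{p\in K}{\text{minimize}}\quad g^\top p+\frac12p^\top Ap. \tag{1.1}$$

Here $n\ge2$, $A\in\mathbb R^{n\times n}$ is symmetric, $g\in\mathbb R^n$, and $K\subset\mathbb R^n$ is a compact convex set with the origin in its interior. The radius is absorbed into $K$. Trust regions defined by a norm are those with $K=-K$. The multiplier of a solution $p_*$ is

$$\lambda_*=-p_*^\top(Ap_*+g).$$

For an ellipsoid $K=\{p:p^\top Bp\le1\}$ this is the usual Lagrange multiplier. Adachi, Iwata, Nakatsukasa and Takeda [1] proved that for a boundary solution it is the rightmost eigenvalue of the $2n\times2n$ pencil

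$$\begin{bmatrix}-B&A+\lambda B\\A+\lambda B&-gg^\top\end{bmatrix}. \tag{1.2}$$

Gander, Golub and von Matt [8] had obtained the same order for $B=I$. So passing from balls to ellipsoids costs nothing in size, and we ask whether any further shape can be treated as cheaply.

DEFINITION 1.1. *An eigenvalue formulation of order $m$ for $K$ is an $m\times m$ pencil $M_0+\lambda M_1$ with the following properties. Its entries are real rational functions of $(A,g)$, its determinant is not identically zero, and $\lambda_*$ is an eigenvalue for almost all $(A,g)$ with $A\succ0$ and $-A^{-1}g\notin K$. We denote the least such order by $\nu(K)$, and set $\nu(K)=\infty$ if there is none.*

The definition asks little. The pencil may depend on $K$ in any way and may be nonsymmetric. The multiplier need not be an extremal eigenvalue, and only convex objectives have to be handled. Several eigenvalue problems that together supply candidates for $\lambda_*$ form a block diagonal pencil, so their orders add up to at least $\nu(K)$.

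Our main result is the following gap theorem.

THEOREM 1.2. *Let $n\ge2$.*

(i) *If $K$ is an ellipsoid, then $\nu(K)=2n$.*

(ii) *If $K$ is not an ellipsoid, then $\nu(K)\ge4n-2$. Equality holds for a cone over an $(n-1)$-dimensional ball.*

(iii) *If $K=-K$ and $K$ is not an ellipsoid, then $\nu(K)\ge6n-4$. Equality holds for a cylinder over an $(n-1)$-dimensional ball.*

Both extremal examples are bodies of revolution, and this is no accident. Let $r(K)$ be the least $r\in\{0,\dots,n-1\}$ such that an invertible affine image of $K$ in $\mathbb R^r\times\mathbb R^{n-r}$ is invariant under $(y,z)\mapsto(y,Oz)$ for all $O\in SO(n-r)$. Ellipsoids are the bodies with $r(K)=0$.

THEOREM 1.3. *For every $K$, with $r=r(K)$,*

$$\nu(K)\ \ge\ 2n+\frac{(r-1)(n-1)}6\ \ge\ \frac{n(r+1)}6. \tag{1.3}$$

*For each $0\le r\le n-1$ there is a body $K=-K$ with $r(K)=r$ and $\nu(K)\le(4r+2)n$.*

In particular, a trust region with only finitely many affine symmetries needs order more than $n^2/6$. Conversely, bodies of revolution with a fixed semialgebraic profile have $\nu(K)=\mathcal O(n)$ (Proposition 6.1).

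Related work falls into three groups.

1. *Eigenvalue formulations.* The approach of [1, 8] has been extended to a general quadratic constraint [2], two quadratic constraints [18], an additional linear inequality [19], and cubic regularization [13]. These are constructions for particular problems. A degree count in [1, §3.2] indicates that $2n$ is optimal for ellipsoids, so Theorem 1.2(i) is essentially due to [1].
2. *Algebraic degrees.* The number of complex critical points is known for generic dense and sparse polynomial programs [14, 17]. For the Euclidean distance it is bounded above by a sum of polar degrees, with equality under a transversality condition [5]. Affine analogues of polar degrees are studied in [16]. Fawzi and Safey El Din [7] use algebraic degree to bound the size of semidefinite formulations. We need lower bounds that hold for every convex body, including the very degenerate ones at which the degree is smallest. We know of no earlier bound of this kind that exceeds $2n$.
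3. *Characterizations of ellipsoids.* By theorems of Blaschke [3], Kakutani [11] and Marchaud [15], flat shadow boundaries characterize ellipsoids in dimension at least three. We include a short proof of the case we use, and extend it to shadow boundaries that span a few extra dimensions.

The constants $4$ and $6$ have a simple explanation. We show that $\nu(K)$ is at least the sum of the degrees of $n$ shadow boundaries of $K$, one of each dimension $0,\dots,n-1$. Unless $K$ is an ellipsoid, the $n-2$ intermediate ones can be chosen not flat. A closed curve that is not planar crosses some hyperplane four times, and six times if it is centrally symmetric.

Section 2 identifies $\nu(K)$ with a number of complex KKT points. Section 3 relates this number to shadow boundaries. Section 4 studies their spans and proves (1.3). Section 5 treats the first and last shadow boundaries and completes the lower bounds in Theorem 1.2. Section 6 gives the examples.

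**Notation.** The support function of $K$ is $h(\xi)=\max_{x\in K}\xi^\top x$. We write $\mathcal R(T)$ for the range of a matrix and $\operatorname{aff}S$ for the affine hull of a set. For a real semialgebraic set $S$, $\overline S$ is its complex Zariski closure, and $\deg S$ is the sum of the degrees of the irreducible components of $\overline S$. "Generic" means outside a proper algebraic subset.

## 2. Eigenvalue formulations and KKT points.

**2.1. Standard facts.** We use the following results, along with routine dimension counts.

(F1) If a semialgebraic set $S$ is a topological manifold of dimension $s$, then every component of $\overline S$ has dimension $s$ and contains a nonempty relatively open subset of $S$ [4, Ch. 2].

(F2) Consider $s$ polynomial equations on a complex variety of pure dimension $s$. Every neighborhood of an isolated solution still contains an isolated solution after a sufficiently small change of the coefficients [21, App. A].

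(F3) An irreducible variety of dimension $s$ and degree $d$ lies in an affine subspace of dimension at most $s+d-1$ [9, Lect. 18]. Taking the closure of the image under an affine map does not increase the degree [10].

**2.2. The normal variety.** Suppose that $K$ is semialgebraic, and define

$$N=\{(x,\xi):x\in K,\ \xi\ne0,\ \xi^\top x=h(\xi)\},\qquad\Lambda=\overline N,\qquad D=\deg\Lambda.$$

The map $(x,\xi)\mapsto x+\xi$ is a homeomorphism from $N$ to $\mathbb R^n\setminus K$. Hence $\Lambda$ has pure dimension $n$ by (F1). It has three further properties.

(N1) $\Lambda$ is invariant under $(x,\xi)\mapsto(x,t\xi)$ for complex $t\neq0$, because $N$ is invariant for $t>0$.

(N2) The function $x^\top\xi$ does not vanish identically on any component, because it is positive on $N$.

(N3) The form $\xi^\top dx$ vanishes on the regular part of $\Lambda$. Indeed, it vanishes along smooth curves in $N$, since $x$ maximizes $\xi^\top x$ over $K$, and each component contains an $n$-dimensional submanifold of $N$.

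For complex symmetric $A$ and complex $g$, we call the solutions of

$$Ax+\xi+g=0,\qquad(x,\xi)\in\Lambda \tag{2.1}$$

the *complex KKT points*.

LEMMA 2.1. *For generic $(A,g)$ there are exactly $D$ complex KKT points $(x_a,\xi_a)$. They are regular points of $\Lambda$ and are locally analytic functions of $(A,g)$.*

*Proof.* The points at infinity of $\Lambda$ form a variety of dimension $n-1$ in $\mathbb P^{2n-1}$. Fix such a point $(x:\xi)$. The symmetric matrices with $Ax+\xi=0$ form an affine space of codimension $n$ if $x\ne0$, and there are none if $x=0$. So for generic $A$, no point at infinity satisfies $Ax+\xi=0$. The linear projection $(x,\xi)\mapsto-Ax-\xi$ is then a finite map of degree $D$ from $\Lambda$ to $\mathbb C^n$. Consequently $(A,x,\xi)\mapsto(A,-Ax-\xi)$ is a $D$-sheeted unramified covering over a dense Zariski open set. ∎

Different KKT points could in principle share a multiplier, which would allow a smaller pencil. We next exclude this.

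LEMMA 2.2. *For generic $(A,g)$, the $D$ multipliers $\lambda_a=x_a^\top\xi_a$ are distinct.*

*Proof.* Let $v_a=g^\top x_a+\frac12x_a^\top Ax_a$. By (2.1) and (N3),

$$dv_a=x_a^\top dg+\tfrac12x_a^\top(dA)x_a. \tag{2.2}$$

With $\theta=\sum_ig_i\,\partial/\partial g_i$, it follows that $\lambda_a=g^\top x_a-2v_a=(\theta-2)v_a$.

Suppose that $\lambda_a\equiv\lambda_b$ locally, with $a\ne b$. Then $w=v_a-v_b$ satisfies $\theta w=2w$. Put $u=x_a-x_b$ and $s=x_a+x_b$. Note that $u\ne0$, since $x$ determines $\xi$ in (2.1). Differentiating $\theta w=2w$ with respect to $g$ and to $A$, and using (2.2), gives

$$\theta u=u,\qquad\theta(su^\top+us^\top)=2(su^\top+us^\top).$$

Hence $(\theta s-s)u^\top+u(\theta s-s)^\top=0$, which forces $\theta s=s$. Thus $\theta x_a=x_a$, and (N3) gives $\lambda_a=\xi_a^\top\theta x_a\equiv0$. As $g$ varies, $(x_a,\xi_a)$ fills an open subset of $\Lambda$, so this contradicts (N2). The discriminant of $\prod_a(\lambda-\lambda_a)$ is therefore a nonzero rational function of $(A,g)$. ∎

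**2.3. Finding $\nu(K)$.**

THEOREM 2.3. *If $K$ is semialgebraic, then $\nu(K)=D$. Otherwise $\nu(K)=\infty$.*

*Proof.* Take a formulation of order $m$. Clearing denominators in its determinant gives a nonzero polynomial $\chi(A,g,\lambda)$ of degree at most $m$ in $\lambda$. On $\mathcal P=\{A\succ0\}\times\mathbb R^n$, the function $\lambda_*$ is continuous, and it vanishes exactly when $-A^{-1}g\in K$. By continuity, it is a root of $\lambda\chi$ everywhere on $\mathcal P$.

Remove from $\mathcal P$ the zeros of the leading coefficient and of the discriminant of the squarefree part of $\lambda\chi$. The remaining set is dense and has finitely many connected components. On each of them, $\lambda_*$ is one of finitely many disjoint continuous semialgebraic root functions. Hence $\lambda_*$ is semialgebraic, and so is $K=\{x:\lambda_*(I,-x)=0\}$.

Now let $K$ be semialgebraic. If $A\succ0$ and $(x,\xi)\in N$, then $x$ solves (1.1) for $g=-Ax-\xi$. Therefore $\chi(A,-Ax-\xi,x^\top\xi)=0$. This identity extends to all complex symmetric $A$ and all $(x,\xi)\in\Lambda$, so Lemma 2.2 gives $m\ge D$.

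Conversely, the coefficients of $\prod_a(\lambda-\lambda_a)$ are rational functions of $(A,g)$. They are real because $\Lambda$ is invariant under conjugation. The companion pencil is a formulation of order $D$. ∎

From now on we assume that $K$ is semialgebraic.

**2.4. Other kinds of formulation.** The bound $m\ge D$ does not depend on the eigenvalue being the multiplier. Suppose instead that $p_*=R(A,g,\mu)$ for almost all data in Definition 1.1, where $R$ is a fixed rational map and $\mu$ is some finite eigenvalue of the pencil. The triples $(A,g,R(A,g,\mu))$ with $\chi(A,g,\mu)=0$ form a constructible set. It contains a Zariski dense set of the triples $(A,g,x)$ satisfying (2.1). So for generic data all $D$ points $x_a$ arise from eigenvalues, and $m\ge D$.

If $\partial K$ is also real analytic, then $N$ is a connected analytic manifold and $\Lambda$ is irreducible. The proof of Theorem 2.3 then gives $m\ge D$ even for a pencil that is valid only on a nonempty open subset of the data in Definition 1.1.

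## 3. Counting KKT points via shadow boundaries.

**3.1. Splitting the degree.** For $1\le k\le n$, let $b_k$ be the largest number of isolated points of $\Lambda\cap(L\times L')$, where $L,L'\subset\mathbb C^n$ are affine subspaces with $\operatorname{codim}L=\dim L'=k-1$. By (F2), a generic pair $(L,L')$ attains the maximum. These are the bidegrees of [16], with the index shifted by one. The next lemma is an affine counterpart of the polar degree formula of [5], in the direction that we need.

LEMMA 3.1. *$D\ge b_1+\dots+b_n$.*

*Proof.* Choose generic affine functions $\ell_1(x),\dots,\ell_n(x)$ and generic linear functions $\eta_1(\xi),\dots,\eta_n(\xi)$. For each $k$, the system

$$\ell_j=0\ \ (j<k),\qquad\eta_k=1,\qquad\eta_j=0\ \ (j>k)$$

has $b_k$ isolated solutions on $\Lambda$, all with $\ell_k\ne0$. By (N1), it still has $b_k$ isolated solutions with $\ell_k\neq0$ when $\eta_k=1$ is replaced by $\eta_k=\ell_k$.

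Now consider on $\Lambda$ the system

$$\eta_j(\xi)=t^j\ell_j(x),\qquad j=1,\dots,n, \tag{3.1}$$

which has at most $D$ isolated solutions. For $t\ne0$, the substitution $\xi=t^k\xi'$ preserves $\Lambda$ and turns (3.1) into

$$\ell_j=t^{k-j}\eta_j\ \ (j<k),\qquad\eta_k=\ell_k,\qquad\eta_j=t^{j-k}\ell_j\ \ (j>k).$$

By (F2), this has $b_k$ isolated solutions for small $t$, which converge to those above. The solutions obtained from $k<k'$ are different, because $\ell_k(x)$ has a nonzero limit for the former and tends to zero for the latter. ∎

**3.2. The degree of a shadow boundary.** Let $W\subset\mathbb R^n$ be a $k$-dimensional subspace, and let $\pi$ be the orthogonal projection onto $W$. The *shadow boundary* is

$$S_W=\{x\in K:\xi^\top x=h(\xi)\text{ for some }0\ne\xi\in W\}=K\cap\pi^{-1}(\partial(\pi K)).$$

LEMMA 3.2. *For almost every $k$-dimensional $W$, we have $b_k\ge\deg S_W$. In particular $b_1\ge2$ and $b_n\ge\deg\partial K$.*

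Here and below we use a theorem of Ewald, Larman and Rogers [6] and Zalgaller; see [20, §2.3]. It states that almost every $W$ is *sharp*, meaning that $\pi$ is injective on $S_W$. For sharp $W$, the set $S_W$ is homeomorphic to a $(k-1)$-sphere.

*Proof.* Let $W$ be sharp and generic. Then $\Lambda_W=\{(x,\xi)\in\Lambda:0\ne\xi\in W_{\mathbb C}\}$ has dimension at most $k$. Its projection to the $x$-space is constructible and contains $S_W$, so it contains a dense open subset of $\overline{S_W}$.

A generic $L$ of codimension $k-1$ meets this subset in $\deg S_W$ points. Also, $\Lambda_W\cap(L\times\mathbb C^n)$ has dimension at most one, so by (N1) it is a finite union of sets $\{x\}\times(\mathbb C\xi\setminus\{0\})$. Choose an affine hyperplane $L'\not\ni0$ of $W_{\mathbb C}$ that meets all these lines. Then $\Lambda\cap(L\times L')$ is finite and has at least $\deg S_W$ points. ∎

LEMMA 3.3. *Let $k\ge2$, let $W$ be sharp, and write $\dim\operatorname{aff}S_W=k+e$. Then $\deg S_W\ge e+2$. If $e\ge1$, then $\deg S_W\ge4$. If $e\ge1$ and $K=-K$, then $\deg S_W\ge6$.*

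*Proof.* Removing a semialgebraic set of codimension at least two does not disconnect a sphere. So the components $X_1,X_2,\dots$ of $\overline{S_W}$ can be ordered such that each $X_j$ with $j>1$ meets the union of its predecessors in dimension at least $k-2$. By (F3), $\dim\operatorname{aff}X_j\le k-2+\deg X_j$. Adding $X_j$ therefore raises the dimension of the affine hull by at most $\deg X_j$. This gives $k+e\le k-2+\deg S_W$.

Now let $e\ge1$. Put $C=\pi K$, and let $\sigma:\partial C\to S_W$ be the inverse of $\pi$. The map $\sigma$ is continuous and is not the restriction of an affine map.

We claim that the closed curve $\sigma(V\cap\partial C)$ is nonplanar for some affine $2$-plane $V$ meeting the interior of $C$. Otherwise $\sigma$ is affine on every such section. Extend $\sigma$ to an interior point by linear interpolation along a chord through it. The result does not depend on the chord, since two chords through a point are coplanar. The extension is affine on each chord and hence affine, a contradiction.

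Take four affinely independent points of this curve in cyclic order. Some affine function $f$ has signs $+,-,+,-$ at them. Set $q=4$.

If $K=-K$, then $\sigma$ is odd. Its homogeneous extension to $W$ is not linear, so it is not linear on some $2$-dimensional subspace $V$. The curve $\sigma(V\cap\partial C)$ then contains three linearly independent points. After changing signs and labels, we have points $x_1,x_2,x_3,-x_1,-x_2,-x_3$ in cyclic order on the curve. A linear function $f$ with signs $+,-,+$ at the first three alternates at all six. In this case set $q=6$.

In both cases let $S'\subset W\times\mathbb R$ be the graph of $f\circ\sigma$. It is a $(k-1)$-sphere and an affine image of $S_W$. Every real $2$-plane near $V\times\{0\}$ is the graph of a small affine function $a$ over a plane $V'$ near $V$. The function $f\circ\sigma-a$ still alternates at $q$ points of $V'\cap\partial C$, so this plane meets $S'$ in at least $q$ points. These planes form an open set, which includes generic planes. Hence $\deg S_W\ge\deg S'\ge q$ by (F3). ∎

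## 4. The span of a shadow boundary.

Choose an open dense semialgebraic set $\Omega\subset\mathbb R^n\setminus\{0\}$, invariant under nonzero scalars, on which $h$ is analytic. For $\xi\in\Omega$, the point $F(\xi)=\nabla h(\xi)$ is the maximizer of $\xi^\top x$ over $K$. The body $K$ is the closed convex hull of $F(\Omega)$. Define

$$Y(W)=\operatorname{aff}F(W\cap\Omega),\qquad\varphi(k)=\max_{\dim W=k}\dim Y(W).$$

Translating $K$ changes neither $\varphi$ nor $r(K)$, so in this section the origin may be placed anywhere.

The maximum defining $\varphi(k)$ is attained on an open set of subspaces, and $F(W\cap\Omega)\subset S_W$. Also $\varphi(1)=1$. Lemmas 3.2 and 3.3 therefore give

$$b_k\ge\varphi(k)-k+2,\qquad\text{and}\qquad\varphi(k)>k\ \Longrightarrow\ b_k\ge\begin{cases}4&\text{in general},\\6&\text{if }K=-K.\end{cases} \tag{4.1}$$

If $Y(W)\ne\mathbb R^n$, we can enlarge it by adjoining to $W$ a vector $\xi\in\Omega$ with $F(\xi)\notin Y(W)$. Thus

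$$\varphi(k+1)\ge\min\{\varphi(k)+1,n\}. \tag{4.2}$$

Finally, differentiating $F$ along $W$ shows that

$$F(\xi_0)+\nabla^2h(\xi_0)W\subset Y(W)\qquad\text{for }\xi_0\in W\cap\Omega. \tag{4.3}$$

**4.1. Rotations and polytopes.** We need two lemmas. The first is used where $h$ has enough curvature, and the second where it does not.

LEMMA 4.1. *Let $U$ be a subspace, and let $T\succeq0$ satisfy $\mathcal R(T)\not\subset U$. Suppose that $F(\xi)\in U+\mathbb RT\xi$ for all $\xi\in\Omega$ with $T\xi\notin U$. Then $\mathbb R^n=U\oplus TU^\perp$. Moreover, $K$ is invariant under all maps that fix $U$ pointwise and rotate $TU^\perp$ in a suitable inner product. In particular $r(K)\le\dim U$.*

*Proof.* For $a,b\in U^\perp$ let $X=(ab^\top-ba^\top)T$. The vector $X\xi$ is orthogonal to $U$ and to $T\xi$. Hence $\nabla h(\xi)^\top X\xi=0$ almost everywhere. Since $h$ is Lipschitz, $h(e^{sX}\xi)=h(\xi)$ for all $s$ and $\xi$. Thus $e^{sX^\top}K=K$, and so the matrices $e^{sX}$ are bounded.

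By assumption, some $b\in U^\perp$ has $Tb\ne0$. If a nonzero $a\in U^\perp$ had $Ta=0$, then $X\ne0$ and $X^2=0$, and $e^{sX}$ would be unbounded. So $T$ is positive definite on $U^\perp$, which gives the direct sum.

Equip $TU^\perp$ with the inner product $\langle Ta,Tb\rangle=a^\top Tb$. The matrices $X^\top$ vanish on $U$ and span the skew-adjoint operators on $TU^\perp$. Their exponentials generate all the stated rotations. ∎

LEMMA 4.2. *Let $\pi$ be an orthogonal projection such that $\pi K$ is a polytope of dimension at least three. Then $\dim\pi Y(W)\ge3$ for some $2$-dimensional subspace $W$.*

*Proof.* Take a vertex $v$ of $\pi K$ and an edge $E_1$ whose line misses $v$. Some edge $E_2$ at $v$ leaves the plane through $v$ and $E_1$. The four endpoints of $E_1$ and $E_2$ are affinely independent.

Choose $\xi_1,\xi_2\in\mathcal R(\pi)$ such that $\xi_i$ exposes $E_i$ and is nonconstant on the other edge. For small $\varepsilon>0$, the vectors $\xi_1\pm\varepsilon\xi_2$ and $\xi_2\pm\varepsilon\xi_1$ expose the four endpoints. Linear maps arbitrarily close to the identity move all four vectors into $\Omega$, and keep them in a $2$-dimensional subspace. As these maps tend to the identity, the values of $\pi F$ at the moved vectors converge to the four endpoints. ∎

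**4.2. Growth of the span.** We first prove the form of the Blaschke–Kakutani theorem that we use.

PROPOSITION 4.3. *If $n\ge3$ and $K$ is not an ellipsoid, then $\varphi(k)>k$ for $2\le k\le n-1$.*

*Proof.* By (4.2), it suffices to show that $\varphi(2)=2$ forces $K$ to be an ellipsoid. In that case $K$ is not a polytope, by Lemma 4.2. As $\Omega$ has finitely many connected components, $\nabla^2h\ne0$ on a nonempty open set. Take $\xi_0$ in this set and put $T=\nabla^2h(\xi_0)$.

Translate $K$ so that the line $U$ through $F(\xi_0)$ and $F(-\xi_0)$ contains the origin. Then $U\cap\xi_0^\perp=\{0\}$, whereas $\mathcal R(T)\subset\xi_0^\perp$ by homogeneity. Let $\xi\in\Omega$ with $T\xi\ne0$. By (4.3), $Y(\operatorname{span}\{\xi_0,\xi\})$ contains the plane $U+\mathbb RT\xi$, and so equals it. Lemma 4.1 now shows that $K$ is invariant under a full rotation group of the hyperplane $TU^\perp=\xi_0^\perp$.

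The affine symmetry group of $K$ is compact, so we may choose affine coordinates in which it consists of orthogonal matrices. For an open set of hyperplanes $H$, its Lie algebra contains all skew matrices with range in $H$. Choose such $H_1,\dots,H_n$ with independent normals, and let $v_1,\dots,v_n$ be the basis dual to these normals. The matrix $v_iv_j^\top-v_jv_i^\top$ has range in $H_l$ for any $l\ne i,j$. Hence the Lie algebra contains all skew matrices, and $K$ is a ball in these coordinates. ∎

The span continues to grow faster than $k$ until it is close to $r(K)$.

PROPOSITION 4.4. *If $t\ge1$ and $\varphi(t)\le r(K)-2$, then $\varphi(t+2)\ge\varphi(t)+3$.*

*Proof.* Note that $t\le\varphi(t)\le n-3$. Suppose that $\varphi(t+2)\le\varphi(t)+2$. Let $W_0$ attain $\varphi(t)$, and translate $K$ so that $Y=Y(W_0)$ is a linear subspace.

First suppose that some $\xi_0\in\Omega$ has $F(\xi_0)\notin Y$ and $\mathcal R(T)\not\subset U$, where $T=\nabla^2h(\xi_0)$ and $U=Y+\mathbb RF(\xi_0)$. For $\xi\in\Omega$ with $T\xi\notin U$, (4.3) gives

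$$Y(W_0+\mathbb R\xi_0+\mathbb R\xi)\supset U+\mathbb RT\xi.$$

The right side has dimension $\varphi(t)+2$, so equality holds and $F(\xi)\in U+\mathbb RT\xi$. Lemma 4.1 gives $r(K)\le\varphi(t)+1$, a contradiction.

Otherwise, let $\pi$ be the orthogonal projection onto $Y^\perp$. Wherever $\pi F\ne0$, its derivative has range in $\mathbb R\,\pi F$, so its direction is locally constant. A semialgebraic set has finitely many connected components, and hence $\pi F(\Omega)$ is a bounded subset of finitely many rays. Thus $\pi K$ is a polytope of dimension $n-\varphi(t)\ge3$. With $W$ from Lemma 4.2 we obtain $\dim Y(W_0+W)\ge\varphi(t)+3$, again a contradiction. ∎

**4.3. Proof of (1.3).** By Theorem 2.3, Lemma 3.1, (4.1) and (4.2),

$$\nu(K)\ge2n+\sum_{k=1}^n(\varphi(k)-k)\ge2n. \tag{4.4}$$

This settles the first inequality in (1.3) for $r\le1$. For $r\ge2$, put $m=\lfloor(r+1)/3\rfloor$, so that $r-1\le3m\le n$.

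We claim that $\varphi(2j)\ge3j$ for $1\le j\le m$. For $j=1$ this is Proposition 4.3. For the induction step, use Proposition 4.4 if $\varphi(2j-2)=3j-3$, and (4.2) if $\varphi(2j-2)$ is larger.

By (4.2), it follows that $\varphi(k)-k\ge j$ whenever $2j\le k\le n-j$. Therefore

$$\sum_k(\varphi(k)-k)\ge\sum_{j=1}^m(n-3j+1)=\frac{m(2n-3m-1)}2\ge\frac{(r-1)(n-1)}6.$$

The second inequality in (1.3) follows from $r\le n-1$. ∎

## 5. Dealing with the end terms.

Proposition 4.3 and (4.1) bound $b_2,\dots,b_{n-1}$. To obtain the exact constants in Theorem 1.2, we must also bound $b_1$ and $b_n$. Throughout this section, $K$ is not an ellipsoid and has the origin in its interior. Let $q$ be the real squarefree polynomial defining $\overline{\partial K}$, and let $d=\deg q\le b_n$.

LEMMA 5.1. *We have $d\ge3$. If $K=-K$, then $d\ge4$ and $b_1$ is even.*

*Proof.* Suppose that $d\le2$. On each line through the origin, $q$ has a positive and a negative root. Hence $q(0)\ne0$. After scaling to $q(0)=-1$, the quadratic part of $q$ is positive definite, and $K$ is an ellipsoid.

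Let $K=-K$, so that $q(-x)=\pm q(x)$. If $d=3$, then $q=q_1+q_3$ with $q_i$ homogeneous of degree $i$. Every line through the origin on which $q_1$ vanishes meets $\partial K$, so $q_3$ also vanishes on it. Since $q\neq0$, we get $q_1\ne0$, and the hyperplane $q_1=0$ is a component of $\overline{\partial K}$. This contradicts (F1), because the hyperplane passes through an interior point of $K$.

Finally, $b_1$ is the size of the fiber $\{x:(x,\xi)\in\Lambda\}$ for generic $\xi$. By symmetry and (N1), this fiber is invariant under $x\mapsto-x$. It does not contain $0$, because $\{0\}\times\mathbb C^n$ is not a component of $\Lambda$, by (N2). ∎

**5.1. The case $b_1=2$.** Unlike $b_n$, the number $b_1$ can equal $2$ for a body that is not an ellipsoid. This happens, for instance, when $h^2$ is a rational function that is not a polynomial. We show that the deficit is always made up by another term.

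LEMMA 5.2. *If $b_1=2$, then $d\ge4$, and $(h(\xi)+h(-\xi))^2$ is a rational function of $\xi$.*

*Proof.* Outside a proper algebraic cone $E\subset\mathbb C^n$, the fiber of $\Lambda$ over $\xi$ has two points. For real $\xi$, these are the maximizer and the minimizer of $\xi^\top x$ over $K$. Symmetric functions of the two values $\xi^\top x$ are rational in $\xi$. Hence $h=\rho+\sqrt R$, where

$$\rho=\tfrac12(h(\xi)-h(-\xi)),\qquad R=\tfrac14(h(\xi)+h(-\xi))^2$$

agree with rational functions outside $E$, after enlarging $E$ if necessary.

Take a real $\xi_0\ne0$ and a real $v\notin E$ not parallel to it. On the line $\xi_0+\mathbb Rv$, the functions $\rho$ and $R$ are continuous and rational, and $R>0$. So $h$ is differentiable along this line. The face of $K$ exposed by $\xi_0$ therefore has zero width in a dense set of directions $v$, and is a point. Thus $K$ is strictly convex.

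Each component of $\overline{\partial K}$ contains an open piece of $\partial K$ on which $\nabla q\ne0$. By (N1) and Zariski density, $(x,\nabla q(x))\in\Lambda$ on the whole component. By strict convexity, the outer unit normal is injective on the piece, so it has open image. Hence $\nabla q(x)\notin E$ for generic $x$ in the component.

It follows that, outside a subvariety of dimension at most $n-2$, every real zero $x$ of $q$ lies in a fiber over a real $\xi\notin E$, and hence in $K$. A generic real line that misses $K$ thus contains $d$ complex zeros of $q$ and no real one. So $d$ is even, and Lemma 5.1 gives $d\ge4$. ∎

For norms we need a little more, which comes from a computation in the plane.

LEMMA 5.3. *Let $C=-C$ be a planar convex body with $h_C^2=G/H$, where $G,H$ are coprime real binary forms and $H$ is not constant. Then $\deg\partial C\ge6$. If $\deg\partial C\le7$, then $H$ is quadratic and $G$ has no simple root.*

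*Proof.* Since $G=Hh_C^2$ and the forms are coprime, neither has a nontrivial real zero. Let $R(t)=G(1,t)/H(1,t)$ and $w=\pm\sqrt R$. The points $x=(w-tw',w')$ lie on $\partial C$ for real $t$. They therefore lie on $\overline{\partial C}$ for all complex $t$ at which they are defined.

The rational function $(w')^2=(R')^2/(4R)$ has a simple pole at each simple root of $G$. It has a pole of order $a+2$ at each root of $H$ of multiplicity $a$. Let $\delta$ be the sum of these orders. For generic $c$, the equation $(w')^2=c^2$ has at least $\delta$ solutions $t$. With the appropriate sign of $w$, each gives a smooth point of $\overline{\partial C}$ on the line $x_2=c$. These points are distinct, because their tangent directions are $(-t,1)$. Hence $\deg\partial C\ge\delta$.

Roots occur in conjugate pairs, so $\delta$ is even and $\delta\ge6$. Equality requires that $H$ have just two simple roots and that $G$ have no simple root. ∎

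LEMMA 5.4. *If $K=-K$ and $b_1=2$, then $b_2\ge8$ or $b_n\ge6$.*

*Proof.* By Lemma 5.2, $h^2=G/H$ with coprime real forms $G,H$. The form $H$ is not constant, since $K$ is not an ellipsoid. Restriction to a generic $2$-dimensional subspace $W$ preserves coprimality, and simple factors of $G$ give simple roots. The projection $\pi K$ onto $W$ has support function $h|_W$. For almost every $W$, Lemma 3.2 and (F3) give

$$b_2\ge\deg S_W\ge\deg\partial(\pi K).$$

Suppose that $b_2\le7$. By Lemma 5.3, $H$ is quadratic and the quartic $G$ has no simple factor. Also, $G$ has no nontrivial real zero on a generic $W$. After scaling $G$ and $H$, we therefore have $G=Q^2$ for a quadratic form $Q\succeq0$, and $H\succeq0$.

If $H(\xi_0)=0$ with $\xi_0\ne0$, then $\xi_0$ lies in the kernels of both forms. This gives $h(\xi_0+sv)=|s|h(v)$ when $s\neq0$ and $H(v)>0$, contrary to $h(\xi_0)>0$. So $H\succ0$, and in suitable linear coordinates

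$$h(\xi)=\frac{\sum_ic_i\xi_i^2}{\|\xi\|},\qquad c_1\ne c_2.$$

The body $K$ is invariant under sign changes of these coordinates. Its section $C$ by the $(x_1,x_2)$-plane thus equals its projection onto that plane, and Lemma 5.3 gives $\deg\partial C\ge6$.

It remains to see that $d\ge\deg\partial C$. Take linear embeddings $J_i:\mathbb R^2\to\mathbb R^n$ with $q\circ J_i\ne0$ that converge to the coordinate embedding. After normalization, a subsequence of the polynomials $q\circ J_i$ converges to a nonzero polynomial of degree at most $d$. The sections $J_i^{-1}K$ converge to $C$, so the limit vanishes on $\partial C$. Hence $b_n\ge d\ge6$. ∎

**5.2. The lower bounds in Theorem 1.2.** Part (i) follows from (4.4) and (1.2). It includes ellipsoids that are not centered at the origin, because $D$ is invariant under translations.

For (ii), we have $b_k\ge4$ for $2\le k\le n-1$, by Proposition 4.3 and (4.1). Lemmas 5.1 and 5.2 give $b_1+b_n\ge6$. By Theorem 2.3 and Lemma 3.1,

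$$\nu(K)\ge4(n-2)+6=4n-2.$$

For (iii), we have $b_k\ge6$ for $2\le k\le n-1$, and $b_n\ge4$. If $b_1\ge4$, these bounds add up to $6n-4$. Otherwise $b_1=2$ by Lemma 5.1. The bounds then add up to $6n-6$, and Lemma 5.4 raises one of them by at least $2$. ∎

## 6. Examples.

We now show that the bounds are sharp. In the first three examples, $\partial K$ is a finite union of smooth algebraic pieces, and a normal vector of $K$ is orthogonal to the piece on which its base point lies. So $D$ is at most the total number of complex critical points of a generic quadratic on the regular parts of the complexified pieces. An affine subspace contributes one critical point. A sphere in $\mathbb R^m$ contributes at most $2m$, by the secular equation $g^\top(A+\lambda I)^{-2}g=1$.

*The cone.* Let $K$ be a translate of $\{(y,z)\in\mathbb R\times\mathbb R^{n-1}:\|z\|\le y\le1\}$. Put $J=\operatorname{diag}(-1,I)$. With the apex at the origin, the critical points on the lateral surface satisfy $(A+\mu J)x=-g$ and $x^\top Jx=0$. For generic data, they correspond to roots of

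$$g^\top\operatorname{adj}(A+\mu J)\,J\operatorname{adj}(A+\mu J)\,g,$$

a polynomial of degree $2n-2$ in $\mu$. The rim contributes at most $2n-2$ more, and the base and the apex contribute one each. Hence $\nu(K)=4n-2$.

*The cylinder.* Let $K$ be the unit ball of the norm $\max\{|y|,\|z\|\}$ on $\mathbb R\times\mathbb R^{n-1}$. On the lateral surface, eliminating the free variable $y$ leaves a generic quadratic on a sphere in $\mathbb R^{n-1}$. The lateral surface and the two rims thus contribute at most $2n-2$ each, and the two flat ends contribute one each. Hence $\nu(K)=6n-4$. This completes the proof of Theorem 1.2.

*A ball with caps removed.* For $0\le r\le n-1$, let

$$K=\{x:\|x\|\le1,\ |x_i|\le0.9\text{ for }i=1,\dots,r\}.$$

The $2r$ removed caps are disjoint, and each leaves one flat face and one rim. So

$$\nu(K)\le2n+2r(2n-1)\le(4r+2)n.$$

An affine symmetry of $K$ preserves the unit sphere and permutes the flat faces. The identity component of the symmetry group is therefore $SO(n-r)$, and comparing dimensions of groups gives $r(K)=r$. This completes the proof of Theorem 1.3.

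*General bodies of revolution.* Rotational symmetry also suffices for linear order, provided that the profile is fixed.

PROPOSITION 6.1. *Let $K_0\subset\mathbb R^r\times\mathbb R$ be a semialgebraic convex body, symmetric in the last coordinate, with the origin in its interior. For $n\ge r+2$, let $K=\{(y,z)\in\mathbb R^r\times\mathbb R^{n-r}:(y,\|z\|)\in K_0\}$. Then $\nu(K)\le cn$, where $c$ depends only on $K_0$.*

*Proof.* Put $m=n-r$ and $\xi=(\eta,\zeta)$. Every point of $N$ has $z=su$ and $\zeta=\tau u$, where $\|u\|=1$ and $(\eta,\tau)$ is an outer normal of $K_0$ at $(y,s)$. The corresponding points $(y,\eta,s^2,s\tau,\tau^2)$ lie in a variety $\Gamma$ of dimension at most $r+1$ that depends only on $K_0$. Let $\Gamma$ be defined by polynomials of degree at most $d_0$.

The variety $\Sigma=\{\operatorname{rank}[z\ \ \zeta]\le1\}\subset\mathbb C^{2n}$ is the product of $\mathbb C^{2r}$ and the cone over the Segre variety $\mathbb P^1\times\mathbb P^{m-1}$. It has dimension $n+r+1$ and degree $m$. We have

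$$\Lambda\subset\Sigma\cap\Psi^{-1}(\Gamma),\qquad\Psi=(y,\eta,z^\top z,z^\top\zeta,\zeta^\top\zeta).$$

On the open subset of $\Sigma$ where $(z^\top z,\zeta^\top\zeta)\ne0$, the fibers of $\Psi$ have dimension at most $m-1$. So the intersection has dimension at most $n$ there. Every component of $\Lambda$ meets this open set, because the points of $N$ with $z=\zeta=0$ form a set of dimension at most $r+1<n$.

The components of $\Lambda$ are therefore components of $\Sigma\cap\Psi^{-1}(\Gamma)$, of codimension $r+1$ in $\Sigma$. They remain components when the defining equations are replaced by $r+1$ generic linear combinations. Bézout's inequality [10] gives $D\le m(2d_0)^{r+1}$. ∎

## 7. Discussion.

Within Definition 1.1, the extension from balls to ellipsoids in [1] is the last one that keeps the order $2n$. The next convex trust region nearly doubles the order, and the next norm nearly triples it.

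These results concern exact formulations. They do not bound the running time of iterative or approximate solvers, such as those compared in [12]. For a general $K$, they bound the total order of a finite family of pencils, and not the order of the one member that an algorithm might select by branching. Our upper bounds use companion matrices, and we make no claim about their numerical stability.

We have not classified the bodies that attain equality in Theorem 1.2(ii) and (iii). Nor have we determined the best coefficient of $nr$ in Theorem 1.3, which lies between $1/6$ and $4$.
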